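\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{One Induction for the Bregman Extragradient and Extrapolation Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short common proof of Zhang's convergence results for the Bregman extragradient and Bregman extrapolation methods under relative Lipschitzness. The proof is one induction, which shows that the slack in the regret bound always dominates a multiple of the Bregman distance to the current iterate. The one-step inequalities, the boundedness of the iterates and the $\cO(1/k)$ rate for convex-concave saddle point problems all follow, and one hypothesis on the step sizes turns out to be unnecessary. The constant in the original rate is a maximum over a ball. We prove the rate with a product of two balls of the same radius, and show by an example that it is false with the single ball.
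\end{abstract}

\section{Introduction}
Korpelevich's extragradient method \cite{Kor} and Popov's single-call method \cite{Pop} are the two classical first-order schemes for smooth convex-concave saddle point problems. The first has non-Euclidean versions due to Nemirovski \cite{Nem} and Nesterov \cite{Nes}. The second is closely related to the optimistic gradient, forward-reflected-backward and operator extrapolation methods \cite{MOP,MT,KLL}. Zhang \cite{Z} formulated both schemes for the Bregman distance of a possibly nonsmooth function, and analyzed them under the relative Lipschitzness of Cohen, Sidford and Tian \cite{CST}. Later extensions and related frameworks appear in \cite{ZD,JM}.

The shortest proofs we know under relative Lipschitzness treat the two schemes separately. For the extragradient scheme, one adds two three-point relations and telescopes \cite[Proposition 1]{CST}. The extrapolation scheme takes more work. One regroups the operator values into a telescoping cross term, applies the Lipschitz condition to the remainder, sums, and applies the condition again to the last cross term \cite{Z}, following the pattern of \cite{MT,MOP,KLL}. Boundedness is then derived in \cite{Z} from the duality of Bregman distances and from the coercivity and smoothness of the conjugate function.

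In this paper, both schemes are handled by one computation. Let $E_k(z)$ be the slack in the desired regret bound after $k$ steps. Instead of $E_k\ge0$, we prove the stronger statement
\[
E_k(z)\ge\lambda\alpha_kD(z,u_k)\quad\text{for all }z,
\]
where $\lambda$ is the relative Lipschitz constant, $\alpha_k$ the step size and $u_k$ the iterate. At the next point, the right-hand side is exactly the error that relative Lipschitzness produces, so the statement propagates from one step to the next. The rate then needs no telescoping, no cross term and no conjugate function.

The ingredients have a history. The function $E_k$ is the estimate function of dual extrapolation \cite{Nes}; see \cite[Appendix D.2]{CST} for that method under relative Lipschitzness and \cite{Song} for a single-call variant. The cumulative form in Lemma \ref{form} is the optimistic follow-the-regularized-leader rule of Rakhlin and Sridharan \cite{RS}, whose relation to optimistic mirror descent is well known \cite[Remark B.5]{MP}. Evaluating an induction hypothesis at the next iterate is the ``be the leader'' device of online learning \cite{KV,RS}. What we add is the hypothesis displayed above, which we have not seen elsewhere, and its consequences.

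Sections \ref{s2} and \ref{s3} fix the notation and put the two methods in a common form. Section \ref{s4} contains the induction and the iteration properties. Section \ref{s5} treats saddle point problems and the correction to the constant in \cite{Z}, and Section \ref{s6} concludes. The Appendix deduces the propositions from the induction.

\section{Preliminaries}\label{s2}
We work in $\RR^d$ with the Euclidean inner product and norm. Throughout, $\omega:\RR^d\to\RR$ is strongly convex with modulus $\mu>0$. It is continuous, but need not be differentiable. For each $v^*\in\RR^d$ there is exactly one point $v$ with $v^*\in\partial\omega(v)$, namely the minimizer of $\omega-\langle v^*,\cdot\rangle$. A starred and an unstarred symbol are always paired in this way. The Bregman distance is
\begin{equation}\label{breg}
D(z,v):=\omega(z)-\omega(v)-\langle v^*,z-v\rangle\ \ge\ \tfrac{\mu}{2}\|z-v\|^2 .
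\end{equation}
It depends on $v^*$, and is written $D_\omega^{v^*}(z,v)$ in \cite{Z}. Directly from the definition,
\begin{equation}\label{center}
h=\omega-\langle v^*,\cdot\rangle+\text{constant}\quad\Longrightarrow\quad h(z)=h(v)+D(z,v)\ \text{ for all }z.
\end{equation}

\section{Algorithmic frameworks}\label{s3}
Fix an operator $F:\RR^d\to\RR^d$, a constant $\lambda>0$, a point $u_0$ with $u_0^*\in\partial\omega(u_0)$, and step sizes $\alpha_k>0$ for $k\ge0$. Put $\theta_k:=\lambda\alpha_k$. Since $v^*$ determines $v$, the methods of \cite{Z} are specified by their subgradient updates.

\subsection{Bregman extragradient method}
The method BEG and its step size rule are
\begin{equation}\label{BEG}
\bar u_k^*=u_k^*-\alpha_kF(u_k),\qquad u_{k+1}^*=u_k^*-\alpha_kF(\bar u_k),\qquad \lambda\alpha_k\le1 .
\end{equation}
For this method we write $(z_k,z_k^*):=(\bar u_k,\bar u_k^*)$.

\subsection{Bregman extrapolation method}
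The method BEP starts from $u_{-1}=u_0$ and uses further parameters $\beta_k\ge0$. Its update and step size rule are
\begin{equation}\label{BEP}
\begin{gathered}
u_{k+1}^*=u_k^*-\alpha_kF(u_k)-\alpha_k\beta_k\big(F(u_k)-F(u_{k-1})\big),\\
\alpha_k\beta_k=\alpha_{k-1},\qquad \lambda(\alpha_k+\alpha_{k-1})\le1 .
\end{gathered}
\end{equation}
For this method we write $(z_k,z_k^*):=(u_{k+1},u_{k+1}^*)$.

The step size rules are in force from now on, so $0<\theta_k\le1$ for both methods.

\begin{lemma}\label{form}
For both methods, $z_k^*+\alpha_kF(u_k)=u_0^*-\sum_{i=0}^{k-1}\alpha_iF(z_i)$.
\end{lemma}
\begin{proof}
For BEG, both sides equal $u_k^*$. For BEP, \eqref{BEP} says that the left-hand side is $u_0^*$ at $k=0$, and changes by $-\alpha_{k-1}F(u_k)=-\alpha_{k-1}F(z_{k-1})$ from index $k-1$ to index $k$.
\end{proof}

\section{Iteration properties of the two methods}\label{s4}
We use the hypotheses of \cite{Z}.

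\begin{assumption}\label{lip}
For all $u,v,z\in\RR^d$, $u^*\in\partial\omega(u)$ and $v^*\in\partial\omega(v)$,
\[
\langle F(v)-F(u),v-z\rangle\le\lambda\big(D(v,u)+D(z,v)\big).
\]
\end{assumption}

\begin{assumption}\label{mono}
The operator $F$ has a zero $\bar z$, and $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\RR^d$.
\end{assumption}

Define the slack in the regret bound by
\[
E_k(z):=D(z,u_0)-\sum_{i=0}^{k-1}\alpha_i\langle F(z_i),z_i-z\rangle .
\]
The whole analysis rests on the next lemma.

\begin{lemma}\label{key}
Under Assumption \ref{lip}, both methods satisfy, for all $k\ge0$ and $z\in\RR^d$,
\[
\mathrm{(a)}\quad E_k(z)\ge\theta_kD(z,u_k),\qquad\qquad
\mathrm{(b)}\quad E_{k+1}(z)\ge(1-\theta_k)D(z,z_k).
\]
\end{lemma}
\begin{proof}
Lemma \ref{form} and \eqref{center} with $v=z_k$ give
\begin{equation}\label{id}
E_k(z)+\alpha_k\langle F(u_k),z-z_k\rangle=E_k(z_k)+D(z,z_k).
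\end{equation}
Put $m_k:=E_k(z_k)-\theta_kD(z_k,u_k)$. By \eqref{id} and Assumption \ref{lip},
\begin{equation}\label{step}
\begin{aligned}
E_{k+1}(z)&=E_k(z_k)+D(z,z_k)-\alpha_k\langle F(z_k)-F(u_k),z_k-z\rangle\\
&\ge m_k+(1-\theta_k)D(z,z_k).
\end{aligned}
\end{equation}
Now (a) holds at $k=0$. If it holds at $k$, then $m_k\ge0$, so (b) holds at $k$. For BEP this gives (a) at $k+1$, because $z_k=u_{k+1}$ and $1-\theta_k\ge\theta_{k+1}$. For BEG it gives $E_{k+1}(u_{k+1})\ge0$, and (a) at $k+1$ follows because $E_{k+1}(z)=E_{k+1}(u_{k+1})+D(z,u_{k+1})$ by \eqref{center}.
\end{proof}

The lemma yields the two main results of \cite{Z}, which carry the same numbers there.

\begin{proposition}\label{pEG}
Under Assumption \ref{lip}, BEG satisfies, for all $k\ge0$ and $u\in\RR^d$,
\begin{equation}\label{oneEG}
\alpha_k\langle F(\bar u_k),\bar u_k-u\rangle\le D(u,u_k)-D(u,u_{k+1}).
\end{equation}
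If Assumption \ref{mono} holds as well, then $\{\bar u_k\}$ is bounded.
\end{proposition}

\begin{proposition}\label{pEP}
Under Assumption \ref{lip}, BEP satisfies, for all $k\ge0$ and $u\in\RR^d$,
\begin{equation}\label{oneEP}
\alpha_k\langle F(u_{k+1}),u_{k+1}-u\rangle\le V_k(u)-V_{k+1}(u),
\end{equation}
where
\[
V_k(u):=D(u,u_k)-\alpha_{k-1}\langle F(u_k)-F(u_{k-1}),u_k-u\rangle+\lambda\alpha_{k-1}D(u_k,u_{k-1}).
\]
If Assumption \ref{mono} holds as well, then $\{u_k\}$ is bounded.
\end{proposition}

For the boundedness of BEP, \cite{Z} also assumes that $\lambda\alpha_k\le1-\rho$ for some $\rho>0$. We do not need this. The inequalities \eqref{oneEG} and \eqref{oneEP} are included to recover the original statements in full, and are not used for boundedness or for the rate.

\section{Iteration complexity for saddle point problems}\label{s5}

\subsection{Problem formulation}
Consider $\min_{x\in\RR^m}\max_{y\in\RR^n}f(x,y)$. Write $z=[x;y]$ and $F(z):=[\nabla_xf(x,y);-\nabla_yf(x,y)]$.

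\begin{assumption}\label{sad}
The function $f$ is continuously differentiable, convex in $x$ and concave in $y$. It has a saddle point $\bar z=[\bar x;\bar y]$, that is, $f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)$ for all $x,y$. For some $L>0$, each of $\nabla_xf$ and $\nabla_yf$ is $L/2$-Lipschitz in $x$ and in $y$ separately.
\end{assumption}

The reduction to Section \ref{s4} is standard \cite{Nem,CST}. Each block of $F$ is $L/\sqrt2$-Lipschitz in $z$, so $F$ is $L$-Lipschitz. Hence
\[
\langle F(v)-F(u),v-z\rangle\le\tfrac L2\big(\|v-u\|^2+\|z-v\|^2\big),
\]
and by \eqref{breg} Assumption \ref{lip} holds with $\lambda=L/\mu$. Convexity and concavity give
\begin{equation}\label{cc}
f(x',y)-f(x,y')\le\langle F(z'),z'-z\rangle\quad\text{for all }z=[x;y],\ z'=[x';y'].
\end{equation}
Exchanging $z$ and $z'$ and adding shows that $F$ is monotone. Since $F(\bar z)=0$, Assumption \ref{mono} holds.

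\subsection{Iteration complexity results}
Define
\[
s_k:=\sum_{i=0}^k\alpha_i,\qquad [\hat x_k;\hat y_k]:=\frac1{s_k}\sum_{i=0}^k\alpha_iz_i,\qquad R:=\max\Big\{\|\bar z\|,\ \sup_{i\ge0}\|z_i\|\Big\},
\]
and let $\cD:=\{[x;y]:\|x\|\le R,\ \|y\|\le R\}$.

\begin{proposition}\label{rate}
Let Assumption \ref{sad} hold, and run BEG or BEP with $\lambda=L/\mu$. Then $R<\infty$, and for all $k\ge0$,
\begin{equation}\label{bound}
|f(\hat x_k,\hat y_k)-f(\bar x,\bar y)|
\le\frac{\max\big\{D([\bar x;\hat y_k],u_0),\,D([\hat x_k;\bar y],u_0)\big\}}{s_k}
\le\frac1{s_k}\max_{z\in\cD}D(z,u_0).
\end{equation}
In particular, constant step sizes give the rate $\cO(1/k)$.
\end{proposition}

Propositions 5.1 and 5.2 of \cite{Z} state this bound with the ball $\{\|z\|\le R\}$ in place of $\cD$. Their proof takes for granted that $[\bar x;\hat y_k]$ and $[\hat x_k;\bar y]$ lie in that ball. Whenever they do, the first inequality in \eqref{bound} gives the bound exactly as stated there. In general they do not, and that bound can fail, even with constant step sizes. The following example is not needed for any of the proofs.

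\begin{example}
Take $f(x,y)=(8-x)(y-8)$ on $\RR^2$, with $\bar z=[8;8]$ and $L=2$. Let $a=[7;9]$ and $\ell(z)=x+y-16$. For a positive integer $K$, set
\[
q(z)=\tfrac12\|z-a\|^2+32\,\ell(z)^2,\qquad \omega=q+K\max\{\ell,0\},\qquad\mu=1 .
\]
Run either method with $\alpha_k=1/4$, $\beta_k=1$, $u_0=a$ and $u_0^*=0$. Then $\theta_k=1/2$ and $D(\cdot,u_0)=\omega$. We have $F(a)=-[1;1]$, and $[t;t]\in\partial\omega(a)$ for $0\le t\le K$, so $z_k=a$ as long as $s_k\le K$. At $k=4K-1$ we therefore have $s_k=K$, and the left-hand side of \eqref{bound} is $f(7,9)=1$.

For every $i$, Lemma \ref{key}(b) and monotonicity give
\[
\tfrac12\|z_i-\bar z\|^2+32\,\ell(z_i)^2\le D(\bar z,z_i)\le2E_{i+1}(\bar z)\le2\omega(\bar z)=2,
\]
where the leftmost expression is the Bregman distance of $q$. Thus $\|z_i\|^2=128+16\,\ell(z_i)+\|z_i-\bar z\|^2\le136$, and so $R^2\le136$. On the ball of radius $\sqrt{136}$ we have $\ell\le\sqrt{272}-16<1/2$. Consequently
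\[
\frac1{s_k}\max_{\|z\|\le R}D(z,u_0)\le\frac12+\frac1K\max_{\|z\|^2\le136}q(z),
\]
which is less than $1$ for large $K$.
\end{example}

\section{Conclusion}\label{s6}
Both methods maintain the inequality $E_k\ge\lambda\alpha_kD(\cdot,u_k)$, and they differ only in how they restore it after a step. BEG moves to the minimizer of $E_{k+1}$, at the cost of a second evaluation of $F$. BEP stays at $z_k$ and uses the fraction $1-\lambda\alpha_k$ of the distance left over in \eqref{step}. This explains its step size rule $\lambda(\alpha_k+\alpha_{k+1})\le1$.

\section*{Appendix: Proofs of the propositions}

\noindent{\bf The proof of Propositions \ref{pEG} and \ref{pEP}.}
The left-hand sides of \eqref{oneEG} and \eqref{oneEP} both equal $E_k(u)-E_{k+1}(u)$.

For BEG, $E_k=E_k(u_k)+D(\cdot,u_k)$ by \eqref{center}. Together with \eqref{step} this gives $E_{k+1}(u_{k+1})\ge m_k\ge E_k(u_k)$, and \eqref{oneEG} follows by subtraction.

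For BEP, the first line of \eqref{step} reads $E_{k+1}=m_k+V_{k+1}$, and $E_0=V_0$ because $u_{-1}=u_0$. We know that $m_0\ge0$. The second line of \eqref{step} at $z=z_{k+1}$ gives $m_{k+1}\ge m_k$, since $1-\theta_k\ge\theta_{k+1}$. Now \eqref{oneEP} follows by subtraction.

It remains to bound $\{z_k\}$, which we do for both methods at once. Fix $\bar z^*\in\partial\omega(\bar z)$ and put $C:=D(\bar z,u_0)$. Assumption \ref{mono} gives $\langle F(v),\bar z-v\rangle\le0$ for all $v$, so $E_k(\bar z)\le C$ for all $k$. If $\theta_k\le1/2$, then $D(\bar z,z_k)\le2C$ by Lemma \ref{key}(b). If $\theta_k>1/2$, then $D(\bar z,u_k)\le2C$ by Lemma \ref{key}(a), so $u_k$ lies in a fixed ball. In that case \eqref{id}, monotonicity and Assumption \ref{lip} give
\begin{align*}
D(\bar z,z_k)&=E_k(\bar z)-E_k(z_k)+\alpha_k\langle F(u_k),\bar z-z_k\rangle\\
&\le C-E_k(z_k)+\alpha_k\langle F(u_k)-F(\bar z),u_k-z_k\rangle\\
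&\le C-m_k+\theta_kD(u_k,\bar z)\ \le\ C+D(u_k,\bar z),
\end{align*}
and the continuous function $D(\cdot,\bar z)$ is bounded on that ball. By \eqref{breg}, $\{z_k\}$ is bounded. \qed

\bigskip
\noindent{\bf The proof of Proposition \ref{rate}.}
We have just shown that $R<\infty$. Jensen's inequality, \eqref{cc} and $E_{k+1}\ge0$ give, for every $z=[x;y]$,
\[
s_k\big(f(\hat x_k,y)-f(x,\hat y_k)\big)\le\sum_{i=0}^k\alpha_i\langle F(z_i),z_i-z\rangle\le D(z,u_0).
\]
Take $z=[\bar x;\hat y_k]$ and $z=[\hat x_k;\bar y]$, and use $f(\bar x,\hat y_k)\le f(\bar x,\bar y)\le f(\hat x_k,\bar y)$. This yields
\[
-D([\hat x_k;\bar y],u_0)\le s_k\big(f(\hat x_k,\hat y_k)-f(\bar x,\bar y)\big)\le D([\bar x;\hat y_k],u_0).
\]
Both points belong to $\cD$, so \eqref{bound} follows. \qed

\end{document}
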